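\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]

\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bx}{\bar{\bm{x}}}
\newcommand{\s}{\bm{s}}
\newcommand{\sg}{\bm{g}}
\newcommand{\su}{\bm{u}}
\newcommand{\sv}{\bm{v}}
\newcommand{\sG}{\bm{G}}
\newcommand{\sI}{\bm{I}}
\newcommand{\sN}{\bm{N}}
\newcommand{\sS}{\bm{S}}
\newcommand{\sU}{\bm{U}}
\newcommand{\sX}{\bm{X}}
\newcommand{\sY}{\bm{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\szeta}{\bm{\zeta}}
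\newcommand{\sdelta}{\bm{\delta}}
\newcommand{\srho}{\bm{\rho}}

\title{A Short Proof of the Functional Central Limit Theorem\\ for Local SGD in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, Local SGD saves communication by letting each client take several stochastic gradient steps between synchronizations. Li, Liang, Chang and Zhang (2021) proved a \emph{functional central limit theorem} for the partial sums of its synchronized iterates and used it for online inference. This paper gives a short proof of their theorem. We write the partial sums as an exponential moving average of a sequence that differs negligibly from a sum of independent vectors. A deterministic lemma bounds the distance between such an average and its input by the oscillation of the input over short windows. Donsker's theorem then supplies both the Brownian limit and the uniform control of the remainder, which was the hard step. The proof uses no expansion into matrix products and no moment beyond the second. It covers the full original statement, and shows that the $(2+\delta)$-th moment condition and two of the four conditions on the communication intervals can be dropped.
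\end{abstract}

\section{Introduction}

\emph{Federated learning} fits one model to data that stay with $K$ separate clients \citep{mcmahan}. Client $k$ draws samples from its own distribution $\mathcal{D}_k$ and has a weight $p_k\ge 0$, with $\sum_k p_k=1$. The target is the minimizer $\x^*\in\RB^d$ of
\[
f(\x)=\sum_{k=1}^K p_k f_k(\x),\qquad f_k(\x)=\EB_{\xi_k\sim\mathcal{D}_k} f_k(\x;\xi_k).
\]
In round $m$ of \emph{Local SGD} \citep{stich}, every client takes $E_m$ stochastic gradient steps on its own data, and a server then averages the results.

\citet{li2021} showed that the partial sums of the synchronized errors, suitably scaled in space and time, converge to a Brownian motion. This functional central limit theorem (FCLT) is their main result. It contains the asymptotic normality of the averaged estimator, and it justifies confidence intervals that need no covariance estimate.

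A proof has to answer three questions: (i) how far the clients drift within a round; (ii) why the accumulated gradient noise is asymptotically Brownian; and (iii) why the partial sums of the iterates follow the accumulated noise \emph{uniformly} in time. The third is the main difficulty, because the difference between the two is not a martingale. \citet{li2021} expand it into products of matrices, diagonalize, cut time into blocks, and combine the inequalities of Chow and Burkholder for moments of order $2+\delta$.

In this paper we show that the answer to (ii) already answers (iii). Up to a fixed matrix, the partial sums are an exponential moving average of a sequence close to the accumulated noise. The memory of this average is short on the time scale of the limit, and Brownian paths are continuous, so the average cannot separate from its input. We also shorten the other two steps. For (i), one self-bounding inequality suffices. For (ii), we evaluate the noise at $\x^*$, which makes the summands independent and their variances deterministic.

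Section~\ref{sec:problem} fixes notation and discusses earlier work. Section~\ref{sec:estimation} gives the assumptions and the results on estimation. Section~\ref{sec:inference} states the FCLT and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{Problem Formulation}\label{sec:problem}

We keep the setting of \citet{li2021}. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\lesssim$ hides a constant that does not depend on $m$ or $T$.

\subsection{Local SGD}

Let $0=t_0<t_1<\cdots$ be the deterministic communication times and put $E_m=t_{m+1}-t_m$. Round $m$ uses the step size $\eta_m>0$, and $\gamma_m=E_m\eta_m$ is its \emph{effective step size}. The samples $\xi_t^k\sim\mathcal{D}_k$ are independent over $t$ and $k$, and the stochastic gradients are unbiased: $\EB\nabla f_k(\x;\xi_k)=\nabla f_k(\x)$. The initial point $\bx_0$ is deterministic or, more generally, square integrable and independent of the samples. Round $m$ computes
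\begin{align}
\x_t^k&=\bx_{t_m}-\eta_m\sum_{\tau=t_m}^{t-1}\nabla f_k(\x_\tau^k;\xi_\tau^k),\qquad t_m\le t<t_{m+1},\label{eq:local}\\
\bx_{t_{m+1}}&=\bx_{t_m}-\gamma_m\sv_m,\qquad\text{where}\quad
\sv_m=\frac1{E_m}\sum_{t=t_m}^{t_{m+1}-1}\sum_{k=1}^Kp_k\nabla f_k(\x_t^k;\xi_t^k).\label{eq:round}
\end{align}
Here \eqref{eq:local} describes the local steps, and \eqref{eq:round} is the server's average after the last of them. We write $\s_m=\bx_{t_m}-\x^*$ for the synchronized error.

\subsection{Related Work}

The asymptotic normality of averaged stochastic approximation is due to \citet{ruppert} and \citet{polyak}. The latter expand the averaged error into products of the linearized update matrices, and the functional limit theorems used for online inference build on this expansion \citep{zhudong,lee,li2021}. Its coefficients depend on the endpoint of the partial sum, so uniformity requires a separate argument. \citet{lee} bound the maximum of the remainder by a sum of high moments. \citet{li2021} reduce the requirement to $2+\delta$ moments by the blocking argument described above (their Lemma~A.7). \citet{wei} split the SGD error into a linear recursion and correction terms and prove tightness of the linear part, again with more than two moments.

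More recent work goes in directions that we do not pursue. \citet{li2023} allow Markovian data and a non-symmetric Jacobian, and treat the endpoint-dependent remainder in a dedicated lemma. \citet{li2026} obtain rates of weak convergence. They interpret the remainder as a smoothing of the noise path, which is also the picture behind our argument. Both papers keep the matrix expansion and assume more than two moments.

Several of our ingredients are classical. Dividing the recursion by the step size and summing by parts is a standard way to treat the average at one fixed time \citep{moulines,fort}. Separating the noise at the optimum from the rest appears in \citet{polyak} and \citet{wei}. Bounds on client drift are routine for Local SGD \citep{stich,li2021}. Invariance principles for stochastic approximation and its averages go back to \citet{walk}, \citet{yin}, \citet{pechtl} and \citet{dippon}, and deducing them from an invariance principle for the noise is an old idea. Links between the recursion and averages of its input are studied by \citet{bather}, \citet{schwabe} and \citet{wang}. Finally, the fact that a fast stable filter follows a continuous path underlies the pathwise treatment of the Smoluchowski--Kramers approximation in \citet{nelson}; see \citet{yu} for a recent use of the same principle for linear processes. Our Lemma~\ref{lem:track} is a discrete version of this fact. Our contribution is to apply it to the identity \eqref{eq:filter} below, which removes both the matrix expansion and the separate maximal inequality from the proof of the FCLT.

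\section{Statistical Estimation via Local SGD}\label{sec:estimation}

Each of the following four assumptions is implied by the assumption with the same number in \citet{li2021}.

\begin{asmp}[Objective]\label{asmp:f}
Each $f_k$ is differentiable and $\mu$-strongly convex with $\mu>0$, and
\begin{equation}\label{eq:smooth}
\EB\|\nabla f_k(\x;\xi_k)-\nabla f_k(\y;\xi_k)\|^2\le L^2\|\x-\y\|^2\qquad\text{for all }\x,\y.
\end{equation}
On a ball of radius $R>0$ around $\x^*$, the Hessian of $f$ exists and $\|\nabla^2f(\x)-\nabla^2f(\x^*)\|\le L'\|\x-\x^*\|$.
\end{asmp}

Put $\sG=\nabla^2f(\x^*)$. By Jensen's inequality $\nabla f$ is $L$-Lipschitz, so the symmetric matrix $\sG$ satisfies $\mu\sI\preceq\sG\preceq L\sI$. Moreover, for every $\x$,
\begin{equation}\label{eq:taylor}
\|\nabla f(\x)-\sG(\x-\x^*)\|\le\max\{L',2L/R\}\,\|\x-\x^*\|^2.
\end{equation}
Inside the ball this is the mean value inequality. Outside it, the left side is at most $2L\|\x-\x^*\|$.

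\begin{asmp}[Finite variance at the optimum]\label{asmp:noise}
$\sigma^2:=\max_k\EB\|\nabla f_k(\x^*;\xi_k)\|^2<\infty$.
\end{asmp}

The vector $\sum_kp_k\nabla f_k(\x^*;\xi_k)$ has mean $\nabla f(\x^*)=\bm 0$, and we denote its covariance matrix by $\sS$. \citet{li2021} assume in addition a continuity bound for the noise covariances and a moment of order $2+\delta$ that is bounded near $\x^*$. We use neither.

\begin{asmp}[Effective step sizes]\label{asmp:gamma}
The sequence $\{\gamma_m\}$ is non-increasing, $\sum_m\gamma_m^2<\infty$, $\sum_m\gamma_m=\infty$, and $\gamma_m-\gamma_{m+1}=o(\gamma_m^2)$.
\end{asmp}

\begin{asmp}[Communication intervals]\label{asmp:E}
As $T\to\infty$,
\[
\frac{t_T}{T^2}\sum_{m=0}^{T-1}\frac1{E_m}\to\nu\in[1,\infty),\qquad
\frac{\sqrt{t_T}}{T}\sum_{m=0}^T\gamma_m\to0,\qquad
\frac{\sqrt{t_T}}{T\sqrt{\gamma_T}}\to0.
\]
\end{asmp}

These are parts (iii) and (iv) of the original assumption. We omit its part (i), that $\{E_m\}$ is bounded or non-decreasing, and its part (ii), on sums of the powers $E_m^{\pm(1+\delta)}$.

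The natural clock of the problem is $H_n=\sum_{m=1}^n1/E_m$, with $H_0=0$. The second limit in Assumption~\ref{asmp:E} forces $t_T/T^2\to0$, and $H_T$ differs from $\sum_{m=0}^{T-1}1/E_m$ by at most one. The assumption therefore gives
\begin{equation}\label{eq:clock}
\frac{t_TH_T}{T^2}\to\nu,\qquad\sum_{m=0}^T\gamma_m=o\big(\sqrt{H_T}\big),\qquad\gamma_TH_T\to\infty.
\end{equation}
In particular $H_T\to\infty$. We use the assumption only in this form.

\begin{thm}[Convergence and asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{asmp:f}--\ref{asmp:gamma}, $\bx_{t_m}\to\x^*$ almost surely and $\EB\|\bx_{t_m}-\x^*\|^2\lesssim\gamma_m$. If Assumption~\ref{asmp:E} also holds, then
\[
\sqrt{t_T}\left(\frac1T\sum_{m=1}^T\bx_{t_m}-\x^*\right)\overset{d}{\longrightarrow}\mathcal{N}\big(\bm 0,\ \nu\,\sG^{-1}\sS\sG^{-1}\big).
\]
\end{thm}

This contains Theorem~3.1 of \citet{li2021}. Its first part is proved in Lemma~\ref{lem:conv}, and its second part is the case $r=1$ of the next theorem.

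\section{Statistical Inference via Local SGD}\label{sec:inference}

Inference by random scaling \citep{lee,li2021} normalizes the estimator by a functional of all its partial sums, so it needs a limit theorem for the whole path. Define
\[
h(r,T)=\max\{n\ge0:\ H_n\le rH_T\},\qquad r\in[0,1].
\]
We write $\Rightarrow$ for weak convergence of c\`adl\`ag processes on $[0,1]$ in the uniform norm. Our processes are step functions with deterministic jump times and our limits are continuous, so this is the same as weak convergence in the Skorokhod topology.

\begin{thm}[Functional CLT]\label{thm:fclt}
Under Assumptions~\ref{asmp:f}--\ref{asmp:E}, as $T\to\infty$,
\[
\phi_T(\cdot):=\frac{\sqrt{t_T}}{T}\sum_{m=1}^{h(\cdot,T)}(\bx_{t_m}-\x^*)\ \Rightarrow\ \sqrt\nu\,\sG^{-1}\sS^{1/2}\B_d(\cdot),
\]
where $\B_d$ is a standard Brownian motion in $\RB^d$.
\end{thm}

This contains Theorem~4.2 of \citet{li2021}. Our proof rests on the two sequences
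\begin{equation}\label{eq:XY}
\sX_n=\sG\sum_{m=1}^n\s_m,\qquad\sY_n=\sX_n+\frac{\s_{n+1}}{\gamma_n},\qquad n\ge0.
\end{equation}
Summation by parts shows that $\sY_n$ is uniformly close to a sum of independent vectors, so $\sY$ has a Brownian limit. It remains to show that the boundary term $\s_{n+1}/\gamma_n$ is uniformly negligible. The $L_2$ rate does this for each $n\le T$ separately, but not for the maximum over $n$. However, the definitions \eqref{eq:XY} alone give
\begin{equation}\label{eq:filter}
\sX_{n+1}=\sX_n+\gamma_n\sG(\sY_n-\sX_n).
\end{equation}
Thus $\sX$ is an exponential moving average of $\sY$, with a memory of $O(1/\gamma_T)$ rounds up to time $T$. On the clock $H_n/H_T$ this memory has length $O(1/(\gamma_TH_T))$, which vanishes by \eqref{eq:clock}. A process with a continuous limit is nearly constant over such windows, so $\sX$ has the same limit as $\sY$. Lemma~\ref{lem:track} makes this step precise, and Table~\ref{tab:compare} lists what the proof replaces.

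\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs of Theorems~\ref{thm:clt} and~\ref{thm:fclt}.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.17\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{li2021} & This paper\\
\midrule
Convergence & Lemmas on noise and drift, the Robbins--Siegmund theorem, a cited recursion lemma & One drift inequality, one induction, one supermartingale\\
\addlinespace
Leading term & Martingale FCLT on a random clock, the Marcinkiewicz--Zygmund inequality, a time-change lemma & Donsker's theorem for independent vectors\\
\addlinespace
Linearization & Matrix products, the Polyak--Juditsky lemma, a weighted Ces\`aro lemma & One telescoping sum\\
\addlinespace
Uniformity & Diagonalization, blocking, Stolz--Ces\`aro estimates, the Chow and Burkholder inequalities & The deterministic Lemma~\ref{lem:track}\\
\bottomrule
\end{tabular}
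\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have derived the FCLT for Local SGD from an $L_2$ rate, Donsker's theorem and a deterministic estimate for moving averages. Finite variance is enough, and the communication intervals need be neither bounded nor monotone.

Two questions seem natural. First, for $\gamma_m\asymp m^{-\alpha}$ and $E_m\asymp m^\beta$, with $\alpha\in(1/2,1)$ and $\beta\in[0,1)$, the last two limits in Assumption~\ref{asmp:E} hold exactly when $(1+\beta)/2<\alpha<1-\beta$. The original theorem and ours therefore both require $\beta<1/3$, and it would be useful to cover faster growth. Second, Lemma~\ref{lem:track} makes no assumption on the law of its input, so it may also shorten proofs for dependent data.

\appendix

\section{Proofs for the FCLT}\label{app:proof}

We prove Theorem~\ref{thm:fclt} from three lemmas and then prove the lemmas. No result on stochastic approximation is quoted.

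\subsection{Main Proof}

Let $\FM_m$ be the $\sigma$-field generated by $\bx_0$ and the samples $\xi_t^k$ with $t<t_m$. Write $|\bm z|_m=(\EB[\|\bm z\|^2\mid\FM_m])^{1/2}$ for the conditional $L_2$ norm. By \eqref{eq:smooth},
\begin{equation}\label{eq:growth}
\big(\EB\|\nabla f_k(\x;\xi_k)\|^2\big)^{1/2}\le\sigma+L\|\x-\x^*\|,
\end{equation}
so every iterate is square integrable, by induction on $t$. Let
\[
\sg_m(\x)=\frac1{E_m}\sum_{t=t_m}^{t_{m+1}-1}\sum_{k=1}^Kp_k\nabla f_k(\x;\xi_t^k)
\]
be the gradient that the samples of round $m$ give at a common point $\x$. We split the direction $\sv_m$ in \eqref{eq:round} as
\begin{equation}\label{eq:split}
\sv_m=\nabla f(\bx_{t_m})
+\underbrace{\sg_m(\x^*)}_{\szeta_m}
+\underbrace{\sg_m(\bx_{t_m})-\sg_m(\x^*)-\nabla f(\bx_{t_m})}_{\su_m}
+\underbrace{\sv_m-\sg_m(\bx_{t_m})}_{\sdelta_m}.
\end{equation}
All four terms are $\FM_{m+1}$-measurable. The vector $\szeta_m$ is independent of $\FM_m$, with mean zero and covariance $\sS/E_m$. Given $\FM_m$, the vector $\su_m$ is the centered average of $E_m$ i.i.d.\ vectors, each with second moment at most $L^2\|\s_m\|^2$ by \eqref{eq:smooth}. Hence
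\begin{equation}\label{eq:u}
\EB[\su_m\mid\FM_m]=\bm0,\qquad|\su_m|_m^2\le L^2\|\s_m\|^2/E_m.
\end{equation}

\begin{lem}[Convergence and client drift]\label{lem:conv}
Under Assumptions~\ref{asmp:f}--\ref{asmp:gamma}, $\s_m\to\bm0$ almost surely, $\EB\|\s_m\|^2\lesssim\gamma_m$, and $\EB\|\sdelta_m\|\lesssim\gamma_m$.
\end{lem}

We now pass a Brownian limit from the noise to $\sY$, and from $\sY$ to $\sX$, where $\sX$ and $\sY$ are defined in \eqref{eq:XY}.

\paragraph{Part 1: The limit of the noise.}
The $\szeta_m$ are independent, so the classical invariance principle applies to them.

\begin{lem}[Noise at the optimum]\label{lem:noise}
If Assumption~\ref{asmp:noise} holds and $H_T\to\infty$, then
\[
H_T^{-1/2}\sum_{m=1}^{h(\cdot,T)}\szeta_m\Rightarrow\sS^{1/2}\B_d(\cdot).
\]
\end{lem}

\paragraph{Part 2: The limit of $\sY$.}
Put $\srho_m=\nabla f(\bx_{t_m})-\sG\s_m$. By \eqref{eq:taylor} and Lemma~\ref{lem:conv}, $\EB\|\srho_m\|\lesssim\gamma_m$. Since $\s_{m+1}/\gamma_m=\s_m/\gamma_m-\sv_m$, the decomposition \eqref{eq:split} gives, for $m\ge1$,
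\[
\sY_m-\sY_{m-1}
=\sG\s_m+\frac{\s_{m+1}}{\gamma_m}-\frac{\s_m}{\gamma_{m-1}}
=-\szeta_m-\su_m-(\sdelta_m+\srho_m)+\Big(\frac1{\gamma_m}-\frac1{\gamma_{m-1}}\Big)\s_m.
\]
Sum over $m\le n$. Apply Doob's $L_2$ inequality and \eqref{eq:u} to the martingale $\sum_m\su_m$, and the triangle inequality to the terms after it. With Lemma~\ref{lem:conv}, this yields
\[
\EB\max_{0\le n\le T}\Big\|\sY_n+\sum_{m=1}^n\szeta_m\Big\|
\lesssim\EB\|\sY_0\|+\Big(\sum_{m=1}^T\frac{\gamma_m}{E_m}\Big)^{1/2}+\sum_{m=1}^T\gamma_m
+\sum_{m=1}^T\sqrt{\gamma_m}\Big(\frac1{\gamma_m}-\frac1{\gamma_{m-1}}\Big).
\]
Each term on the right is $o(\sqrt{H_T})$. For the first two, this holds because $H_T\to\infty$ and $\gamma_m\to0$. For the third it is part of \eqref{eq:clock}. In the fourth, the $m$-th summand is at most $2(\gamma_m^{-1/2}-\gamma_{m-1}^{-1/2})$, so the sum is at most $2\gamma_T^{-1/2}$, and \eqref{eq:clock} applies again. By Lemma~\ref{lem:noise} and the symmetry of Brownian motion,
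\begin{equation}\label{eq:Ylimit}
\y_T(\cdot):=H_T^{-1/2}\,\sY_{h(\cdot,T)}\Rightarrow\sS^{1/2}\B_d(\cdot).
\end{equation}

\paragraph{Part 3: The limit of $\sX$.}
The next lemma is deterministic.

\begin{lem}[A moving average follows its input]\label{lem:track}
Let $\sG$ be symmetric with $\mu\sI\preceq\sG\preceq L\sI$ and $\mu>0$. Let $\{\gamma_n\}$ be positive and non-increasing, with $\gamma_{n_0}\le1/L$. Suppose that two sequences $\{\sX_n\}$ and $\{\sY_n\}$ in $\RB^d$ satisfy \eqref{eq:filter}. For $T\ge n_0$, set
\[
\ell_T=\Big\lceil\frac1{\mu\gamma_T}\Big\rceil,\qquad
\omega_T=\max\big\{\|\sY_i-\sY_j\|:\ 0\le i,j\le T,\ |i-j|\le\ell_T\big\}.
\]
Then
\[
\max_{0\le n\le T}\|\sX_n-\sY_n\|\le\max_{0\le n\le n_0}\|\sX_n-\sY_n\|+\frac{4L}{\mu}\,\omega_T.
\]
\end{lem}

We apply it to the sequences \eqref{eq:XY}, with a fixed $n_0$. The first term of the bound does not depend on $T$. For the second, let $w(\y,\theta)=\sup_{|r-r'|\le\theta}\|\y(r)-\y(r')\|$ be the modulus of continuity. We have $\y_T(H_n/H_T)=H_T^{-1/2}\sY_n$, and $|H_i-H_j|\le|i-j|$ because $E_m\ge1$. Therefore
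\[
H_T^{-1/2}\omega_T\le w(\y_T,\ell_T/H_T),\qquad\text{where }\ell_T/H_T\to0\text{ by \eqref{eq:clock}.}
\]
The map $w(\cdot,\theta)$ is continuous in the uniform norm. So for all $\eps,\theta>0$, \eqref{eq:Ylimit} gives
\[
\limsup_{T\to\infty}\PB\big(H_T^{-1/2}\omega_T\ge\eps\big)
\le\limsup_{T\to\infty}\PB\big(w(\y_T,\theta)\ge\eps\big)
\le\PB\big(w(\sS^{1/2}\B_d,\theta)\ge\eps\big).
\]
The right side vanishes as $\theta\downarrow0$, since Brownian paths are continuous. By Lemma~\ref{lem:track}, it follows that $H_T^{-1/2}\max_{n\le T}\|\sX_n-\sY_n\|\to0$ in probability. Hence \eqref{eq:Ylimit} also holds with $\sX$ in place of $\sY$, and the first limit in \eqref{eq:clock} gives
\[
\phi_T(\cdot)=\frac{\sqrt{t_TH_T}}{T}\,\sG^{-1}\,H_T^{-1/2}\sX_{h(\cdot,T)}\ \Rightarrow\ \sqrt\nu\,\sG^{-1}\sS^{1/2}\B_d(\cdot).
\]
This proves Theorem~\ref{thm:fclt}. Since $h(1,T)=T$, Theorem~\ref{thm:clt} follows from it and Lemma~\ref{lem:conv}.\qed

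\subsection{Proof of Lemma~\ref{lem:conv}}

By Assumption~\ref{asmp:gamma}, there is $m_0$ such that
\[
\gamma_m\le\frac{\mu}{16L^2}\quad\text{and}\quad\gamma_{m+1}\ge\gamma_m-\frac\mu2\gamma_m^2\qquad\text{for all }m\ge m_0.
\]
Fix $m\ge m_0$, and note that $L\gamma_m\le1/2$ because $\mu\le L$. Put
\[
b_m=\sigma+L\|\s_m\|,\qquad D_m=\max_k\ \max_{t_m\le t<t_{m+1}}|\x_t^k-\bx_{t_m}|_m.
\]
The variable $D_m$ is almost surely finite. The sample $\xi_t^k$ is independent of everything before time $t$, so \eqref{eq:growth} gives $|\nabla f_k(\x_t^k;\xi_t^k)|_m\le b_m+LD_m$ throughout the round. Inserting this in \eqref{eq:local} yields $D_m\le\gamma_m(b_m+LD_m)$, and hence $D_m\le2\gamma_mb_m$. By the triangle inequality and \eqref{eq:smooth},
\begin{equation}\label{eq:drift}
|\sv_m|_m\le b_m+LD_m\le2b_m,\qquad|\sdelta_m|_m\le LD_m\le2L\gamma_mb_m.
\end{equation}

By \eqref{eq:split}, $\EB[\sv_m\mid\FM_m]=\nabla f(\bx_{t_m})+\EB[\sdelta_m\mid\FM_m]$. Strong convexity gives $\langle\s_m,\nabla f(\bx_{t_m})\rangle\ge\mu\|\s_m\|^2$. Expand $\|\s_m-\gamma_m\sv_m\|^2$, and use \eqref{eq:drift} together with $L\|\s_m\|\le b_m$ and $b_m^2\le2\sigma^2+2L^2\|\s_m\|^2$:
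\begin{align}
\EB[\|\s_{m+1}\|^2\mid\FM_m]
&\le(1-2\mu\gamma_m)\|\s_m\|^2+2\gamma_m\|\s_m\|\,|\sdelta_m|_m+\gamma_m^2|\sv_m|_m^2\notag\\
&\le(1-2\mu\gamma_m)\|\s_m\|^2+8\gamma_m^2b_m^2\notag\\
&\le(1-\mu\gamma_m)\|\s_m\|^2+16\sigma^2\gamma_m^2.\label{eq:descent}
\end{align}

Choose $A\ge32\sigma^2/\mu$ so large that $\EB\|\s_m\|^2\le A\gamma_m$ for all $m\le m_0$. This bound extends to every $m$ by induction, since \eqref{eq:descent} gives
\[
\EB\|\s_{m+1}\|^2\le A\Big(\gamma_m-\frac\mu2\gamma_m^2\Big)\le A\gamma_{m+1}.
\]
Then $\EB b_m$ is bounded, and \eqref{eq:drift} gives $\EB\|\sdelta_m\|\lesssim\gamma_m$; the finitely many rounds before $m_0$ affect only the constant. Finally, by \eqref{eq:descent}, $\|\s_m\|^2+16\sigma^2\sum_{j\ge m}\gamma_j^2$ is a non-negative supermartingale for $m\ge m_0$, so it converges almost surely. Its mean tends to zero, so the limit is zero by Fatou's lemma.\qed

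\subsection{Proof of Lemma~\ref{lem:noise}}

We use Donsker's theorem in the Lindeberg form due to \citet{prokhorov}. The vector version below is the independent case of \citet[Theorem~VIII.3.33]{js}.
\begin{quote}
For each $T$, let $\sU_{T,1},\dots,\sU_{T,T}$ be independent, centered, square-integrable vectors in $\RB^d$. Let $h_T:[0,1]\to\{0,\dots,T\}$ be non-decreasing and right-continuous, with $h_T(0)=0$. Suppose that $\sum_{m\le h_T(r)}\mathrm{Cov}(\sU_{T,m})\to r\sS$ for every $r$, and that $\sum_{m\le T}\EB[\|\sU_{T,m}\|^2;\ \|\sU_{T,m}\|^2>\eps]\to0$ for every $\eps>0$. Then $\sum_{m\le h_T(\cdot)}\sU_{T,m}\Rightarrow\sS^{1/2}\B_d(\cdot)$.
\end{quote}
Take $\sU_{T,m}=H_T^{-1/2}\szeta_m$ and $h_T=h(\cdot,T)$. The sum of the covariances is $(H_{h(r,T)}/H_T)\sS$. It tends to $r\sS$ because $0\le rH_T-H_{h(r,T)}\le1$.

For the second condition, let $\sN_n$ be $n^{-1/2}$ times a sum of $n$ independent copies of $\sum_kp_k\nabla f_k(\x^*;\xi_k)$. By the central limit theorem, $\|\sN_n\|^2$ converges in law to $\|\sS^{1/2}\B_d(1)\|^2$, and all these variables have mean $\mathrm{tr}\,\sS$. Non-negative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable \citep[Theorem~3.6]{billingsley}. Since $\szeta_m$ has the law of $E_m^{-1/2}\sN_{E_m}$ and $E_m\ge1$,
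\[
\frac1{H_T}\sum_{m=1}^T\EB\big[\|\szeta_m\|^2;\ \|\szeta_m\|^2>\eps H_T\big]
\le\sup_{n\ge1}\EB\big[\|\sN_n\|^2;\ \|\sN_n\|^2>\eps H_T\big]\to0.
\]
Both conditions hold, and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:track}}

Let $\Delta=\max_{0\le i\le T}\|\sX_i-\sY_i\|$ be attained at the index $n$. We may assume $n>n_0$. Put $j=\max\{n_0,n-\ell_T\}$ and $\kappa=L/\mu\ge1$. For $j\le i<n$, \eqref{eq:filter} reads
\[
\sX_{i+1}-\sY_j=(\sI-\gamma_i\sG)(\sX_i-\sY_j)+\gamma_i\sG(\sY_i-\sY_j).
\]
Since $\gamma_i\le1/L$, we have $\|\sI-\gamma_i\sG\|\le1-\mu\gamma_i$, and so
\[
\|\sX_{i+1}-\sY_j\|\le(1-\mu\gamma_i)\|\sX_i-\sY_j\|+\mu\gamma_i\cdot\kappa\omega_T.
\]
The right side is a convex combination of $\|\sX_i-\sY_j\|$ and $\kappa\omega_T$. Iterating from $i=j$ to $n-1$, and using $\gamma_i\ge\gamma_T$ and $\|\sY_n-\sY_j\|\le\omega_T$, we obtain
\[
\Delta\le\|\sX_n-\sY_j\|+\omega_T\le(1-\mu\gamma_T)^{n-j}\|\sX_j-\sY_j\|+2\kappa\omega_T.
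\]
If $j=n_0$, this proves the claim. Otherwise $n-j=\ell_T$, and $(1-\mu\gamma_T)^{\ell_T}\le e^{-1}<1/2$. Then $\Delta\le\Delta/2+2\kappa\omega_T$, that is, $\Delta\le4\kappa\omega_T$.\qed

\end{document}
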